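\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Non-monotone bases in which beta expansions\\ minimise the worst case mean digit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dettmann showed that the greedy expansion minimises the worst case mean digit
of beta representations if $\beta$ is the smallest Pisot number or the
expansion of $1$ is non-increasing. We construct infinitely many further bases
with this property, and prove limits on how far the list can be extended.
For any further base $\beta>2$ the mean digit is $\lfloor\beta\rfloor-1$.
If also $\beta>3$ and the second digit of the expansion of $1$ is at least two
less than the first, then this expansion rises exactly once, and by exactly one.
For $\beta>3$ with a three digit expansion of $1$ we give a complete
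classification, in terms of the divisors of $\lfloor\beta\rfloor+1$ and
$\lfloor\beta\rfloor+2$.
\end{abstract}

\section{Introduction}
Fix $\beta>1$. A beta representation of $u>0$ is a sequence of non-negative
integers, not necessarily bounded, such that
\[
 u=0.d_1d_2\ldots=\sum_{j=1}^\infty\frac{d_j}{\beta^j}.
\]
It is the (greedy) beta expansion if $0.d_jd_{j+1}\ldots<1$ for all $j\geq2$.
Motivated by the stabilisation of switched linear systems, Dettmann~\cite{D}
introduced the minimal mean digit
\begin{equation}\label{e:dbar}
 \bar d(\beta)=\sup_{u>0}\ \inf\Big\{\limsup_{n\to\infty}\frac1n\sum_{j=1}^nd_j:
 u=0.d_1d_2\ldots\Big\}.
\end{equation}
Using the beta expansion in place of the infimum defines
$\bar d^{(\beta E)}(\beta)\geq\bar d(\beta)$. This paper concerns the set of
bases in which the greedy bound cannot be improved,
\[
 E=\{\beta>1:\bar d(\beta)=\bar d^{(\beta E)}(\beta)\}.
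\]

Write $d_\beta(1)=t_1t_2\ldots$ for the beta expansion of $1$, and call $r$ an
\emph{ascent} if $t_{r+1}>t_r$. Let $MB$ be the set of bases with no ascent,
studied by Frougny and Solomyak~\cite{FS92}, and let $\rho$ be the real root of
$x^3-x-1$. Theorem~1(a) of Ref.~\cite{D} states that
$\{\rho\}\cup MB\subseteq E$, and Theorem~2 there excludes
$2<\beta<2.28879$ from $E$. Whether $E$ has other elements is left open.

Results on individual numbers suggest that it does not. In every other base
some positive integer is less than the digit sum of its beta
expansion~\cite[Theorem~1(b)]{D}. Similarly, Cordwell et al.~\cite{C} proved that
generalised Zeckendorf decompositions always have the fewest summands if and only
if the coefficients of the recurrence are non-increasing. For minimal sums of
signed digits see Ref.~\cite{FS08}, and for the staircase
$\bar d^{(\beta E)}$ see Refs.~\cite{BCH,K}.

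We show that $E$ is nevertheless larger. For example it contains the base
$3.4567\ldots$ with $d_\beta(1)=312$. In each new base, the number whose digits
all equal $\lfloor\beta\rfloor-1$ has no representation of lower mean.

Section~\ref{s:carry} sets up coordinates for comparing two representations, and
Section~\ref{s:results} states three theorems. Theorem~\ref{th:new} constructs
new elements of $E$. Theorem~\ref{th:nec} gives necessary conditions, in the
ranges stated in the abstract. Theorem~\ref{th:three} settles the three digit case
for $\beta>3$ and counts the new bases with longer finite expansions, up to a
constant factor. The last three sections contain the proofs.

\section{The affine system: Borrowing and carrying}\label{s:carry}
Integer bases lie in $MB$, and from now on $\beta>2$ is not an integer. Put
\[
 b=t_1=\lfloor\beta\rfloor,\qquad a=b-1,\qquad
 v=0.a^\infty=\frac a{\beta-1},\qquad \alpha=\bar d^{(\beta E)}(\beta).
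\]
Inside a word, exponents denote repetition. Let $\tau_n=0.t_{n+1}t_{n+2}\ldots$,
so that $\tau_0=1$ and $0\leq\tau_n<1$ for $n\geq1$. For $n\geq1$ put
$\delta_n=t_n-t_{n+1}$ and $w_n=\tau_{n-1}-\tau_n$. Then
\begin{equation}\label{e:w}
 \beta w_n=\delta_n+w_{n+1}=t_n-(\beta-1)\tau_n,\qquad
 \beta=b+1-w_1,\qquad 1-v=\frac{\tau_1}{\beta-1}.
\end{equation}

A \emph{path} from $u$ is a finite or infinite sequence of digits
$d_n\in\mathbb Z_{\geq0}$ whose states $y_0=u$, $y_n=\beta y_{n-1}-d_n$ are
non-negative. For a finite sequence of digits it suffices to check the last
state. Every beta representation is a path.

Fix a reference path from $u$, with digits $x_n$ and states $u_n$. For a second
path from $u$, let $s_n=\sum_{j\leq n}(d_j-x_j)$ be its surplus. Define integers
$z_n$, zero for $n\leq0$, and real numbers $\theta_n$ by
\begin{equation}\label{e:z}
 s_n=-z_n+\sum_{i\geq1}t_iz_{n-i},\qquad \theta_n=\sum_{i\geq0}\tau_iz_{n-i}.
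\end{equation}
Since $\beta\tau_{i-1}-\tau_i=t_i$, we have $\theta_n=\beta\theta_{n-1}-s_n$.
Taking differences gives
\begin{align}
 d_{n+1}&=x_{n+1}-z_{n+1}+(b+1)z_n-\sum_{i\geq1}\delta_iz_{n-i},\label{e:d}\\
 y_n&=u_n+\theta_n-\theta_{n-1}=u_n+z_n-\sum_{i\geq1}w_iz_{n-i}.\label{e:y}
\end{align}
Conversely, any integers $z_n$ which make these quantities non-negative define a
path. We think of $z_n>0$ as borrowing from position $n$ and $z_n<0$ as carrying
to it. The underlying rewriting rule for the digit $b+1$ appears in
Refs.~\cite{D,FS08}, and pairing a sequence of carries with the orbit of $1$ is
an idea from Hollander's thesis~\cite{H} and shift radix systems~\cite{A}.

Call a word $x_1\ldots x_n$ \emph{admissible} if $0.x_j\ldots x_n<1$ for all $j$.
The following facts also follow from the known description of
$\bar d^{(\beta E)}$, but a direct proof is short.

\begin{lemma}\label{l:adm}
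An admissible word of length $n$ has digit sum at most $n\alpha+1$. Also
$a\leq\alpha<b$, and $\alpha=a$ if $t_2\leq b-2$.
\end{lemma}
\begin{proof}
Delete trailing zeros, reduce the last digit by one and repeat the result
periodically. Every tail of this sequence has value less than $1$, so it is a
beta expansion and its mean is at most $\alpha$. This gives the first claim.
Next, $a^\infty$ is a beta expansion, while runs of $b$ have bounded length
because $0.b^\infty>1$. If $t_2\leq b-2$ then $0.ba>1$, so each $b$ is followed
by a digit at most $a-1$.
\end{proof}

\section{Results}\label{s:results}
The first result extends Theorem~1(a) of Ref.~\cite{D}.

\begin{theorem}\label{th:new}
Each of the following sequences $t$ is $d_\beta(1)$ for a base
$\beta\in E\setminus MB$, and $\bar d(\beta)=t_1-1$.\\
(a) Any sequence of non-negative integers with exactly one ascent $r$, where
$r\geq3$ and the differences $\delta_n=t_n-t_{n+1}$ satisfy
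\[
 \delta_r=-1,\qquad 2\leq\delta_1\leq\delta_{r+1},\qquad 2\delta_{r-1}>t_1 .
\]
(b) The sequence $2101$.
\end{theorem}

Trailing zeros are omitted. The words $7\,5^j\,1\,2$ with $j\geq1$ give
infinitely many new bases in $(7,8)$, and $9\,7\,2\,3\,1^\infty$ gives one with
an infinite expansion. The second result goes in the opposite direction.

\begin{theorem}\label{th:nec}
Let $\beta\in E\setminus MB$.\\
(a) If $\beta>2$, then $\bar d(\beta)=\lfloor\beta\rfloor-1$.\\
(b) If $\beta>3$ and $t_2\leq t_1-2$, then $d_\beta(1)$ has exactly one ascent
$r$, and reducing $t_{r+1}$ by one makes it non-increasing.
\end{theorem}

By (a), if $\beta>2$ and $\bar d^{(\beta E)}(\beta)$ is not an integer, then
$\beta\in E$ if and only if $\beta\in MB$. By Theorem~\ref{th:new}(a), the ascent
in (b) can occur arbitrarily late.

Few large bases escape both this equivalence and (b). They have $\alpha=a$ and
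$t_2\geq a$. Lemma~\ref{l:adm} then forbids every word $ba^jb$, so
$0.ba\leq1\leq0.ba^\infty$, which implies
\begin{equation}\label{e:window}
 b+1-\frac2{b+1}<\beta<b+1-\frac1{b+1}.
\end{equation}

A single ascent of height one is not sufficient for $\beta\in E$. Already for
three digits the answer is arithmetic. Let $C_N(b)$ be the number of
$\beta\in E\setminus MB$ such that $\lfloor\beta\rfloor=b$ and $d_\beta(1)$ has
exactly $N$ digits, and let $\sigma_0$ count positive divisors.

\begin{theorem}\label{th:three}
(a) Let $\beta>3$ and $d_\beta(1)=t_1t_2t_3$ with $t_2<t_3$. Put $b=t_1$ and
$m=t_1-t_2$. Then $\beta\in E$ if and only if $t_3=t_2+1$, $m\geq2$, and
\begin{equation}\label{e:div}
 m\mid b+1\qquad\text{or}\qquad\big(m\mid b+2\ \text{ and }\ 2m\neq b+2\big).
\end{equation}
Hence for $b\geq3$, $C_3(b)$ equals $\sigma_0(b+1)+\sigma_0(b+2)-4$ if $b$ is
odd, and one less than this if $b$ is even.\\
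(b) For each fixed $N\geq4$, $C_N(b)\asymp b^{N-2}$ as $b\to\infty$.
\end{theorem}

For comparison, the corresponding count for $MB$ has order $b^{N-1}$. Some
examples are listed in Table~\ref{t:new}. All three theorems remain true if the
infimum in~(\ref{e:dbar}) is restricted to bounded sequences, giving the quantity
$\bar d^{(bdd)}$ of Ref.~\cite{D}. This is because our lower bounds allow
arbitrary digits and our upper bounds use bounded ones.

\begin{table}[ht]
\centerline{\begin{tabular}{|c|c|c|l|}\hline
$d_\beta(1)$&$\beta$&$\bar d(\beta)$&Source\\\hline
2101&2.4710&1&Theorem~\ref{th:new}(b)\\
312&3.4567&2&Theorem~\ref{th:three}(a)\\
423&4.5797&3&Theorem~\ref{th:three}(a)\\
523&5.4663&4&Theorem~\ref{th:three}(a)\\
534&5.6555&4&Theorem~\ref{th:three}(a)\\
7512&7.6730&6&Theorem~\ref{th:new}(a)\\\hline
\end{tabular}}
\caption{Some elements of $E\setminus MB$. The similar words $412$, $512$ and
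$634$ give bases outside $E$.\label{t:new}}
\end{table}

We have not determined all of $E$. We prove nothing for $\beta<2$, and for more
than three digits our necessary and sufficient conditions do not meet. We also do
not know whether the conclusion of Theorem~\ref{th:nec}(b) holds for
$2<\beta<3$ or in the intervals~(\ref{e:window}).

\section{Proof of Theorem 1}
In this section the reference path is $x=a^\infty$, so $u_n=v$. The aim is to
show that borrowing never makes a carry possible.

\begin{lemma}\label{l:pos}
If every path from $v$ has $z_n\geq0$ for all $n$, then $\bar d(\beta)\geq a$.
\end{lemma}
\begin{proof}
Take any beta representation of $v$. Its series converges, so
$\beta^{-n}y_n\to0$. By~(\ref{e:z}), $\theta_n\geq0$. If $s_n<0$ for all large
$n$, then $\theta_n\geq\beta\theta_{n-1}+1$ for these $n$. Hence $\theta_n$, and
by~(\ref{e:y}) also $y_n$, is eventually at least a positive multiple of
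$\beta^n$. This is impossible, so $s_n\geq0$ infinitely often and the upper mean
digit is at least $a$.
\end{proof}

\begin{lemma}\label{l:crit}
Let $r\geq2$. Suppose that $w_r=-\epsilon<0$, that $w_i\geq0$ for $i\neq r$, and
that
\[
 \epsilon\leq\min(w_{r-1},w_{r+1}),\qquad
 \epsilon\lceil1/w_{r-1}\rceil\leq w_1,\qquad
 \epsilon\lfloor v/w_{r-1}\rfloor<1-v.
\]
Then $\bar d(\beta)\geq a$.
\end{lemma}
\begin{proof}
Suppose that $z_n$ is the first negative term for some path from $v$. Put
$k=z_{n-r}$, $A=z_{n-r-1}$ and $B=z_{n-1}$. Discarding non-positive terms
from~(\ref{e:y}), the conditions $y_n\geq0$ and $y_{n-1}\geq0$ give
\[
 \epsilon k\geq1-v+w_1B+w_{r+1}A,\qquad w_{r-1}k\leq v+B+\epsilon A.
\]
As $k$, $A$ and $B$ are non-negative integers, the second inequality implies
\[
 k\leq\lfloor v/w_{r-1}\rfloor+\lceil1/w_{r-1}\rceil B+A.
\]
Multiplying by $\epsilon$ contradicts the first. So Lemma~\ref{l:pos} applies.
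\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:new}:}\\
(a) Define $\beta$ by $0.t_1t_2\ldots=1$. Then $\beta>t_1$ and all later digits
are at most $t_1-2$, so $t=d_\beta(1)$. By Lemma~\ref{l:adm}, $\alpha=a$. It
remains to check the conditions of Lemma~\ref{l:crit}, using~(\ref{e:w}).

For $i>r$ we have $w_i=0.\delta_i\delta_{i+1}\ldots\geq0$, and
$2/\beta\leq w_{r+1}<1$. Thus $\epsilon=(1-w_{r+1})/\beta$ lies in $(0,1/\beta)$.
Then $w_{r-1}=(\delta_{r-1}-\epsilon)/\beta>0$, so $w_i>0$ for all $i<r$ and
$w_1\geq2/\beta>2\epsilon$. Consequently
\[
 2\beta w_{r-1}\geq b+1-2\epsilon>b+1-w_1=\beta .
\]
So $1/2<w_{r-1}<1$. This gives the first two conditions and reduces the third to
$\epsilon<1-v$. Now $\beta(1-v-\epsilon)=\tau_1-v+w_{r+1}$, and therefore
\[
 \beta^2(1-v-\epsilon)=(\delta_{r+1}-\delta_1)+(1-v)+\tau_2+w_{r+2}>0 .
\]
(b) The root $\beta=2.470979\ldots$ of $x^4-2x^3-x^2-1$ has $d_\beta(1)=2101$.
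No word $21^j2$ is admissible, so $\alpha=1$. We have $v<0.68$, $w_i=0$ for
$i>4$, and
\[
 w_1>0.529,\qquad w_2>0.307,\qquad w_3>-0.241,\qquad w_4>0.404.
\]
Suppose $z_n$ is the first negative term, and put $Z_i=z_{n-i}\geq0$ for
$i\geq1$. Non-negativity of $y_n$, $y_{n-1}$ and $y_{n-2}$ gives
\begin{align*}
 0.529Z_1+0.307Z_2-0.241Z_3+0.404Z_4&\leq-0.32,\\
 -Z_1+0.529Z_2+0.307Z_3-0.241Z_4+0.404Z_5&\leq0.68,\\
 -Z_2+0.529Z_3+0.307Z_4-0.241Z_5&\leq0.68.
\end{align*}
The first line forces $Z_3\geq2$. Adding the lines with weights $1$, $0.52$ and
$0.58$ makes all coefficients positive and yields $0.225Z_3\leq0.428$, a
contradiction. So Lemma~\ref{l:pos} applies. \qed

\section{Proof of Theorem 2}
Throughout this section $\beta\in E\setminus MB$. We first find a point from
which no path ever gains on the rate $\alpha$. The compactness argument is of a
standard type in ergodic optimisation; compare Peres~\cite{P}.

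\begin{lemma}\label{l:hard}
There are an interval $I$, equal to $[0,1)$ or $(0,1]$, and $u\in I$, such that
every path from $u$ with $y_n\in I$ has $\sum_{j\leq n}d_j\geq n\alpha$.
\end{lemma}
\begin{proof}
Suppose not. Each $u\in[0,1)$ is then sent into $[0,1)$ by a word of mean less
than $\alpha$, and the same word works just to the right of $u$. Each
$u\in(0,1]$ is sent into $(0,1]$ by such a word, which sends the points just to
the left of $u$ into $[0,1)$. By compactness of $[0,1]$, finitely many words of
mean less than $\alpha$ suffice to return every point of $[0,1)$ to $[0,1)$.
Any positive number is sent into $[0,1)$ by one digit. Concatenating these words
therefore gives $\bar d(\beta)<\alpha$.
\end{proof}

Any positive state has a unique continuation with all later states in $I$. The
digits between two states of a path staying in $I$ form an admissible word. Take
as reference the path $x$ from $u$ which stays in $I$. By Lemmas~\ref{l:adm}
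and~\ref{l:hard},
\[
 h_n=\sum_{j\leq n}(x_j-\alpha)\in[0,1].
\]
Put $\eta=1/(\beta-1)$ if $\alpha$ is an integer, and $\eta=1/(\beta^2-1)$
otherwise.

\begin{lemma}\label{l:neg}
If a path from $u$ has $y_n>0$ and $\theta_n<0$, then there is $l\geq1$ with
$h_{n+l}=1$ and $|\beta^l\theta_n+1|\leq\eta$.
\end{lemma}
\begin{proof}
Continue the path with states in $I$. By~(\ref{e:y}), $\theta_j$ grows at most
linearly, so $\theta_j=\sum_{i\geq1}s_{j+i}\beta^{-i}$. Let $l\geq1$ be least with
$s_{n+l}<0$. Lemma~\ref{l:hard} gives $h_j+s_j\geq0$ for $j>n$, so $s_{n+l}=-1$
and $h_{n+l}=1$.

Lemma~\ref{l:adm}, applied to the digits after position $n+l$, now gives
$h_j+s_j\in[0,1]$ for $j\geq n+l$. For these $j$ we have $|s_j|\leq1$, and
$s_j\neq0$ only if $h_j$ is an integer. If $\alpha$ is not an integer, this cannot
happen at consecutive $j$. In either case $|\theta_{n+l}|\leq\eta<1$. Finally
\[
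 \beta^l\theta_n=\sum_{1\leq i<l}s_{n+i}\beta^{l-i}-1+\theta_{n+l}.
\]
The sum is zero or at least $\beta$, and it must be zero because $\theta_n<0$.
\end{proof}

For $n>r\geq2$, let $T(n,r)$ be the sequence of length $n$ given by $z_{n-r}=1$,
$z_n=-1$ and all other $z_j=0$. It adds
\[
 -1,\quad b+1,\quad-\delta_1,\ \ldots,\ -\delta_{r-2},\quad1-\delta_{r-1}
\]
to the digits $x_{n-r},\ldots,x_n$, and ends with
\begin{equation}\label{e:test}
 y_n=u_n-1-w_r,\qquad\theta_n=\tau_r-1<0.
\end{equation}
Call it \emph{valid} if its digits are non-negative and $y_n>0$. By
Lemma~\ref{l:neg}, if $T(n,r)$ is valid then for some $l\geq1$,
\begin{equation}\label{e:l}
 h_{n+l}=1,\qquad|\beta^l(1-\tau_r)-1|\leq\eta.
\end{equation}
If $\alpha$ is not an integer, or if $\beta>3$, then $\beta(1-\eta)>1+\eta$. In
these cases \emph{$l$ depends only on $r$, and not on $n$}. We obtain
contradictions by finding too many valid values of $n$.

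\vspace{10pt}
\noindent{\bf Proof of Theorem~\ref{th:nec}(a):}
By Lemma~\ref{l:adm} we must exclude $a<\alpha<b$, so assume this. Then
$t_2\geq a\geq1$, whence $\beta\geq1+\sqrt2$ and $\eta<0.21$. Since
$h_n\in[0,1]$, each $x_n$ is $a$ or $b$, and both occur infinitely often. In
particular $u_n\geq v$.

Let $d_\beta(1)$ begin with exactly $k$ digits $b$. As $\beta\notin MB$, we have
$\tau_k>0$, so
\begin{equation}\label{e:per}
 1-0.(b^{k-1}a)^\infty=\frac{\tau_k}{\beta^k-1}>0 .
\end{equation}
Thus $(b^{k-1}a)^\infty$ is a beta expansion and $\alpha\geq b-1/k$.

\emph{Step 1: $t_{k+1}\neq0$.} Suppose $t_{k+1}=0$, so that $k\geq2$. The word
$b^ka$ is not admissible, so any $k$ consecutive digits of $x$ include an $a$.
Together with $h_n\geq0$, this forces $\alpha=b-1/k$ and $x=(b^{k-1}a)^\infty$.
Hence $h_n<1$ for all $n$. But $T(2k,k+1)$ has non-negative digits, and
by~(\ref{e:w}) and~(\ref{e:per}) its last state is
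$\tau_k(\beta-1-1/(\beta^k-1))>0$. This contradicts~(\ref{e:l}).

\emph{Step 2: If $r$ is the first ascent, then $T(n,r)$ is valid for all large $n$
with $x_{n+1}=b$.} By Step~1, $\delta_i\leq a$ for $i<r$, so the digits are
non-negative. Call $n>r$ \emph{exceptional} if $x_{n+1}=b$ but $y_n\leq0$. When
$x_{n+1}=b$,
\[
 \beta y_n=(-\delta_r-1)+w_1+u_{n+1}-w_{r+1}.
\]
This is positive if $\delta_r\leq-2$. It is also positive if $t_{r+1}\leq a$,
since then $w_{r+1}\leq a/\beta<v$. So if $n$ is exceptional, $d_\beta(1)$ begins
$b^ka^{r-k}b$ and
\[
 \beta^2y_n=\beta w_1+(x_{n+2}-b)+u_{n+2}+(\beta-1)\tau_{r+1}.
\]
It follows that $x_{n+2}=a$ and
\begin{equation}\label{e:exc}
 1-u_{n+2}\geq\beta w_1+(\beta-1)\tau_{r+1}.
\end{equation}
Here $\beta w_1=\beta^{1-k}(1+w_{k+1})>\beta^{1-k}\tau_k$. Also $\tau_k>v$, so
$(\beta-1)\tau_k>1$. If $x_{n+2}$ were followed by $b^{k-1}$, we would have
\[
 1-u_{n+2}\leq\beta^{-k}(1-v+\tau_k)<\beta^{1-k}\tau_k,
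\]
contrary to~(\ref{e:exc}). So $k\geq2$, and a word $ab^ia$ with $i\leq k-2$ starts
at position $n+2$. It changes $h$ by $(i+2)(b-\alpha)-2\leq-1$. Equality must
hold, so $\alpha=b-1/k$ and $h$ falls from $1$ to $0$.

Suppose there are infinitely many exceptional $n$. Then $h$ also climbs from $0$
to $1$ infinitely often, which a word not containing $b^k$ cannot achieve. Choose
$n>r$ with $x_{n+1}\ldots x_{n+k}=b^k$, so that $h_n=0$. If $k\geq3$, both
$T(n,r)$ and $T(n+1,r)$ are valid. Then $h_{n+l}=h_{n+l+1}=1$, which is
impossible. If $k=2$, then $T(n,r)$ is valid, so $l$ is even. In this case
$\beta\tau_1>2$ and $(\beta-1)^2>3$. By~(\ref{e:exc}) at an exceptional position,
$(\beta-1)\tau_{r+1}<1-v$, so $\tau_{r+1}<\tau_1/3$. Therefore
\[
 \beta^l(1-\tau_r)\geq\beta^2(1-\tau_r)=\beta(\tau_1-\tau_{r+1})>4/3>1+\eta,
\]
contradicting~(\ref{e:l}).

\emph{Step 3: Conclusion.} We now have $h_{n+l}=1$ for all large $n$ with
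$x_{n+1}=b$. If $n<n'$ are consecutive such values, then $(n'-n)\alpha$ is an
integer. So $h_{n'}-h_n=1-(n'-n)(\alpha-a)$ is a non-positive integer, and it is
eventually zero. Hence $\alpha=a+1/q$ for an integer $q\geq2$, and $x$ ends with
$(ba^{q-1})^\infty$. From some point on, $h_j$ takes its maximum value $1$ exactly
when $x_j=b$, and is never zero. In particular $l\equiv1\pmod q$.

After the last zero of $h$, the condition $0<h_j\leq1$ determines the digits. They
form the sequence $c=ba^{q-2}(ba^{q-1})^\infty$, whose partial sums are
$\lfloor j\alpha\rfloor+1$. Thus $0.c\leq1$. By Lemma~\ref{l:adm}, no point of
$[0,1)$ has a beta expansion lexicographically greater than $c$, so $0.c=1$. The
proper tails of $c$ have smaller values, so $c=d_\beta(1)$. Consequently
$\tau_r=0.(ba^{q-1})^\infty$ and
\[
 \beta^q(1-\tau_r)=\frac{1-\beta^{-1}}{1-\beta^{-q}}\in(1-\beta^{-1},1).
\]
Since $1/\beta<1-\eta$ and $\beta-1>1+\eta$, condition~(\ref{e:l}) forces $l=q$.
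This contradicts $l\equiv1\pmod q$. \qed

\vspace{10pt}
\noindent{\bf Proof of Theorem~\ref{th:nec}(b):}
Now $\alpha=a\geq2$ and $\delta_1\geq2$. Since $\beta\tau_1=t_2+\tau_2<a$,
\begin{equation}\label{e:small}
 \beta(1-v)=1+\tau_1-v<1 .
\end{equation}

\emph{Step 1: $x=a^\infty$.} We have $x_n=a+h_n-h_{n-1}$ with $h_n\in\{0,1\}$.
Each $b$ is followed by $a-1$, so $h$ has no two consecutive ones. If $h_n=0$,
summation by parts gives $u_n\geq v$.

Suppose some $h_j=1$. Then $1\geq u_{j-1}\geq0.b(a-1)+\beta^{-2}v$, so $t_2=a-1$
and $\tau_2\geq v$. Thus $\delta_1=2$ and $\beta w_2\leq-1$. All digits of $x$ are
positive, so~(\ref{e:test}) and~(\ref{e:small}) show that $T(n,2)$ is valid
whenever $n\geq3$ and $h_n=0$. By~(\ref{e:l}), $h$ eventually has no two
consecutive zeros either. So $x$ ends with $(b(a-1))^\infty$. The value of this
sequence exceeds $1$, because $0.ba>1$, which is impossible.

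Hence $h_n=0$ for all $n$ and $u=v$. By Lemma~\ref{l:neg},
\begin{equation}\label{e:star}
 \text{no path from $v$ has $y_n>0$ and $\theta_n<0$.}
\end{equation}

\emph{Step 2: The shape of an ascent.} If $t_2=0$, then $T(3,2)$ has non-negative
digits and last state $\tau_1(\beta-1-1/(\beta-1))>0$. So $t_2\geq1$ and
$\delta_1\leq a$. Let $n\geq2$ and suppose $t_2,\ldots,t_n\leq a$. Then
$T(n+1,n)$ has non-negative digits, so~(\ref{e:star}) gives
\begin{equation}\label{e:wn}
 -\beta w_n\leq1+\tau_1-v<1 .
\end{equation}
For $n=2$ this implies $\tau_2<(t_2+1)/(\beta-1)\leq v$. If $n$ is an ascent,
substituting $\beta w_n=\delta_n+w_{n+1}$ shows that $\delta_n=-1$ and
$w_{n+1}\geq v-\tau_1$. Multiplying by $\beta$,
\[
 t_n+1-(\beta-1)\tau_{n+1}\geq a-t_2+v-\tau_2>1 .
\]
So $\tau_{n+1}<0.t_n^\infty$. In other words, $t_{n+1}=t_n+1$ is followed by zero
or more digits $t_n$ and then a smaller digit.

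As $t_2\leq a-1$, this applies inductively to every ascent. The values $t_n$ at
successive ascents are positive and strictly decreasing. Reducing the digit after
each ascent by one gives a non-increasing sequence. Thus $t_j\leq a$ for
$j\geq2$, and for $i\leq j$,
\begin{equation}\label{e:near}
 t_j\leq t_i+1,\qquad\text{with $t_j\leq t_i$ unless $j-1$ is an ascent.}
\end{equation}
There is a last index $L$ with $\delta_L\neq0$, and $\delta_L>0$. Hence
$w_L\geq1/\beta>1-v$, while $w_i=0$ and $\tau_i=\tau_L$ for $i>L$.

\emph{Step 3: There is only one ascent.} Otherwise let $r$ and $r+g$ be the last
two. Then $g\geq2$ and $a-1\geq t_2\geq t_r\geq2$. Also $t_i\geq1$ for
$i\leq r+g+1$, so $\delta_i\leq a-1$ for $i\leq r+g$.

We borrow twice so that the two ascents coincide, and carry at that position.
Since $x$ is constant we may shift the labels, and take $z_{-g}=z_0=1$, $z_r=-1$
and all other $z_j=0$. With the convention that $\delta_{-1}=1$ and $\delta_i=0$
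for other $i\leq0$, equation~(\ref{e:d}) reads
\[
 d_{n+1}=a+(b+1)z_n-f_n,\qquad f_n=\delta_{n+g}+\delta_n-\delta_{n-r}.
\]
We have $f_r=-2$, so $d_{r+1}=0$. For the other digits it suffices that
$f_n\leq a$, which is immediate for $n\leq0$. For $n\geq1$ write
\[
 f_n=t_n+(t_{n+g}-t_{n+1})-t_{n+g+1}-\delta_{n-r}.
\]
Bounding the four terms in order, using~(\ref{e:near}), gives
\[
 f_n\leq\begin{cases}
 b+1-1-0,&n=1,\\
 a+1-1-0,&2\leq n<r,\\
 a+1-0-2,&n=r+1,\\
 (a-1)+0-0+1,&n\geq r+2.
 \end{cases}
\]
So the only possible failure is $f_1=b$. It requires $t_{g+1}=t_2+1$, $t_{g+2}=1$
and $r\geq3$. Then $g$ is the first ascent and at most one more can follow, so
$g=r$ and, for some $j\geq0$,
\[
 d_\beta(1)=b\;t_2^{\,r-1}\,(t_2+1)\;1^{r-1}\,2\;1^j .
\]
In this case we also set $z_1=1$. This repairs $d_2$ and adds $\delta_{n-1}$ to
$f_n$, an increase only when $n\in\{0,2,r+2\}$ or $n\geq2r+2$. The new values
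satisfy $f_0=0$, $f_2\leq\delta_1$, $f_{r+2}\leq t_2+1$, and $f_n\leq3$ for
$n\geq2r+2$. All are at most $a$.

In both cases all digits are now non-negative. Finally set $z_n=-1$ at $n=r+L$
and stop there, which only increases the last digit. Then $y_n=v-1+w_L>0$. Also
$\theta_n=\tau_L-1<0$; the extra term $z_1$, if present, contributes nothing
since then $\tau_L=0$. This contradicts~(\ref{e:star}). \qed

\section{Proof of Theorem 3}
(a) Since $t_2<t_3\leq b$, we have $m\geq1$. If $m=1$, then $d_\beta(1)=bab$ and
$(baa)^\infty$ is a beta expansion. So $\alpha>a$, and $\beta\notin E$ by
Theorem~\ref{th:nec}(a). If $m\geq2$, Theorem~\ref{th:nec}(b) shows that
$t_3=t_2+1$ is necessary. Assume therefore that $m\geq2$ and $t_3=b+1-m$, so that
$\alpha=a$.

Put $p=w_1$ and $\epsilon=-w_2$. From~(\ref{e:w}) and $w_1+w_2+w_3=1$,
\[
 \epsilon=\frac p{\beta+1},\qquad\beta p=m-\epsilon,\qquad
 w_3=\frac{t_3}\beta,\qquad1-v=\frac{1-p}{\beta-1}.
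\]
Let $K=\lfloor b/m\rfloor\geq1$ and $e=(K+1)m-b\in[1,m]$. Using $\beta=b+1-p$ we
find
\[
 (\beta^2-1)(1-v-K\epsilon)=2-e+(K-2)p+(K+1)\epsilon .
\]
Here $Kp<1$ and $(K+1)\epsilon<p$. So the right side is positive if $e=1$, or if
$e=2$ and $K\geq2$, and is negative otherwise. The positive cases are exactly those
in~(\ref{e:div}).

Suppose first that $K\epsilon<1-v$. Then
\[
 \beta\big((K+1)p-v\big)=e+1-\epsilon-(K\epsilon+v)>0,
\]
so $\epsilon\lfloor v/p\rfloor\leq K\epsilon<1-v$. Also $p>1/\beta$, which gives
$\epsilon\lceil1/p\rceil\leq p$, and $\epsilon<1/\beta\leq\min(p,w_3)$.
Lemma~\ref{l:crit} with $r=2$ shows that $\beta\in E$.

Suppose instead that $K\epsilon>1-v$. If $\beta\in E$ then~(\ref{e:star}) holds,
so it suffices to find a path violating it. For $K=1$ we use $T(3,2)$, whose last
digit is $b-m$ and whose last state is $v-1+\epsilon>0$. For $K\geq2$ we have
$e\geq3$, and we let $z$ consist of the blocks
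\[
 (K,0,-1),\quad\text{followed by $(j,0,-1)$ for $j=K-2,K-3,\ldots,0$.}
\]
By~(\ref{e:d}), the first digit is $a-K\geq0$. The digits $d_{n+1}$, as $n$ runs
through the three positions of a block, are
\[
 \begin{array}{llll}
 a+(b+1)K,&b-mK,&0&\text{for the first block,}\\
 e-3,&a-m(K-2),&t_3-1&\text{for the second,}\\
 (j+2)m-2,&a-mj,&t_3-1&\text{for later blocks,}
 \end{array}
\]
except that the path stops before the last entry for the last block. All of these
are non-negative. At the end $\theta_n=-1$, and $y_n=v-1+w_3>0$
by~(\ref{e:small}). So $\beta\notin E$.

Each $m$ with $2\leq m\leq b$ gives one base, and no such $m$ divides both $b+1$
and $b+2$. Counting the solutions of~(\ref{e:div}) gives $C_3(b)$.

\vspace{5pt}
\noindent(b) At most $2(b+1)^{N-2}$ of the expansions of length $N$ with $t_1=b$
have $t_2\geq b-1$. By Theorem~\ref{th:nec}(b), any other expansion counted by
$C_N(b)$ has $t_{r+1}=t_r+1$ for some $r$. There are at most $N(b+1)^{N-2}$ of
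these.

For the lower bound, let $b$ be large. Choose any integers
$\delta_4\in[b/8,b/4]$ and $\delta_i\in[2,b/(4N)]$ for $i=1$ and $5\leq i\leq N$.
Put $\delta_3=-1$, and determine $\delta_2$ from $\sum_{i\leq N}\delta_i=b$. Then
$\delta_2>b/2$, so the digits $t_n=\sum_{i=n}^N\delta_i$ satisfy
Theorem~\ref{th:new}(a) with $r=3$. There are $N-2$ free parameters, each with a
range of order $b$. \qed

\end{document}
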